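# Bell-Number Mistake Bounds for Learning Web-Service Descriptions from Unordered Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The STRIPS+WS learner of Walsh and Littman (2008) assumes that a service reports the fluents describing its outputs in a fixed order. This work determines the cost of dropping that assumption for delete-free services with known preconditions, whose $N$ outputs may coincide adversarially. For one service learned from raw experience, the optimal number of plan-prediction mistakes rises from $O(N)$ to the Bell number $B_N$, up to a factor $e^{o(N)}$. The same lower bound holds with a teacher for every deterministic agent that plans with a stored description, of any size, respecting the given preconditions and static predicates. An unrestricted agent with a teacher has a polynomial mistake bound, but attaining one in polynomial time is as hard as learning DNF. For an input-free service whose responses are sets, we also give a trade-off between description size and mistakes with a teacher, tight in the exponent over a wide range of sizes.

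## Introduction

A *web service* differs from a classical planning operator in that it returns new objects. STRIPS+WS (Walsh & Littman 2008) models these objects by functions in an action's add-list. Two functions may happen to return the same object, so a learner must work out which equalities are guaranteed and which are accidents. Walsh and Littman do this with $O(N)$ mistakes for a service with $N$ functions, provided that every response lists its fluents in the same order.

Their paper calls this ordering assumption necessary but gives no proof. The question matters, since a service that returns a graph or an unsorted table need not respect any order. We settle it for delete-free services with known preconditions and adversarial coincidences. Let $B_N$ be the number of partitions of an $N$-element set. By de Bruijn (1958),

$$\ln B_N=N\ln N-N\ln\ln N-N+o(N).\tag{1}$$

Without the ordering, $O(B_N)$ mistakes per service suffice. One service over six predicates can force $B_Ne^{-o(N)}$, which matches all three terms of (1).

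Our main result is that a teacher, which makes ordinary STRIPS efficiently learnable, does not remove this cost for agents that plan with learned descriptions. Suppose a deterministic agent fixes $k$ descriptions before each episode, each respecting the given preconditions and static predicates, and combines the planner's verdicts on them by any rule. It can be forced to make $B_Ne^{-o(N)}/k-1$ mistakes, however large the descriptions are. No complexity assumption is needed.

Some restriction on the agent is unavoidable, because a vote of all consistent descriptions makes polynomially many mistakes with a teacher. We show that a polynomial-time agent with such a bound would learn DNF. We end with input-free services, where larger descriptions do help.

## Learning from Unordered Responses

We first define the problem. We then bound the number of mistakes under raw experience and with a teacher.

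### STRIPS+WS Operators

A domain has $A$ actions of arity at most $m$ and $P$ predicates of arity at most $n$, where $m$ and $n$ are constants. An *episode* consists of an initial state and a goal, which is an existentially quantified conjunction of positive fluents. Preconditions are also positive conjunctions.

Throughout, delete-lists are empty. The agent is given the preconditions, all function-free effects, and a possibly empty set of *static* predicates, which no action adds. What remains unknown for action $a$ is the set $G_a$ of added fluents that contain a function. We call $G_a$ the *add-list*. Its terms are the parameters of $a$ and at most $N$ functions, whose arguments we omit.

A call gives each function a new object as its value. Functions of the same call may receive the same object, at the environment's choice. Repeating a ground call within an episode repeats its values. Since functions may not be nested in themselves, $a$ cannot be called on an object descended from an output of $a$. Each episode therefore has finitely many legal calls.

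The *response* to a call is the grounded add-list, in one of three formats:

1. **Ordered:** one entry per fluent of $G_a$, in a fixed order.
2. **Shuffled:** the same entries, as a multiset.
3. **Merged:** the same entries, as a set.

Names of new objects carry no information. A shuffled response loses only the order, so it isolates the assumption under study. Our upper bounds hold even for merged responses. Our lower bounds hold even for shuffled responses, except Theorem 6.

### Unordered Learning Problem

A *model* assigns to each action an add-list over the non-static predicates, with any number of functions. It *solves* an episode if, together with the given information, it has a correct plan when distinct terms denote distinct objects. A goal is *reachable* if the true model solves the episode. Success that depends on a lucky coincidence does not count as reachability, since even an agent that knew the truth could not predict it.

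**Definition 1.** *The agent opens each episode by declaring "no plan" or by attempting the goal. A* plan-prediction mistake *(PPM) is an attempt that does not reach the goal, or a declaration of "no plan" for a reachable goal.*

An attempt may adapt to the responses it receives. Under *raw experience*, "no plan" ends the episode without feedback. A *teacher* may be consulted after the agent's opening decision, about the episode's goal, from any state the agent has visited. It returns "no plan" or a grounded trace of a correct plan. Outputs may coincide in that trace too.

Write $G\to H$ if there is a *homomorphism* from the add-list $G$ to the response $H$. This is a map that sends parameters to the corresponding arguments, functions to new objects, and fluents to fluents. Between two add-lists, a homomorphism fixes the parameters and sends functions to functions.

**Lemma 1.** *Suppose a model solves an episode and the agent executes the resulting plan. If the model's add-list for each called action maps to the response received, the agent can reach the goal.*

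*Proof.* We may assume that the plan repeats no call. After each call, bind its functional terms by the homomorphism. By induction, the binding fixes the initial objects and sends every predicted fluent to a true one. It also preserves the set of actions from which an object descends. Preconditions and goals are positive, so every call is legal and the goal holds at the end. □

Two consequences follow. First, making every legal call achieves any reachable goal. Second, if each add-list of one model maps to its counterpart in another, the second model solves every episode that the first solves.

### Example

Let the add-list be $R(f_1),R(f_2),S(f_3),T(f_4)$, and consider the ordered responses

$$R(\mathbf a),R(\mathbf b),S(\mathbf a),T(\mathbf b)\qquad\text{and}\qquad R(\mathbf b),R(\mathbf a),S(\mathbf a),T(\mathbf b).$$

Together they show that all four functions differ. This is how Algorithm 3 of Walsh and Littman works: positions share a function until a response separates them, and at most $N-1$ splits can occur. Once shuffled, the two responses are identical. They leave open whether some object is guaranteed to satisfy both $R$ and $S$.

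### Prior Work on Learning Service Descriptions

Walsh, Littman, and Borgida (2012) obtained polynomial trace bounds for a different representation, which describes the dataflow of a task. Mehta, Tadepalli, and Fern (2011) reduced mistake-bounded planning to learning with one-sided error. Walsh *et al.* (2010) related learning with a teacher to mistake-bounded prediction. Juba, Le, and Stern (2021) treated coinciding action *arguments* in domains without object creation. We know of no earlier mistake bounds for unordered STRIPS+WS.

Learning existential conjunctions is computationally hard, and the smallest conjunction fitting a sample can be exponentially large (Haussler 1989; ten Cate *et al.* 2024). In that setting a positive example is any structure satisfying the target. A shuffled response is far more constrained, since it is an exact image of the target, fluent for fluent. Our main lower bounds also allow unlimited time and hypothesis size.

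We borrow several tools. Algorithm 1 uses least general generalization (Plotkin 1970). The outer arguments of Theorems 2 and 3 follow apple tasting (Helmbold, Littlestone, & Long 2000) and approximate fingerprints (Angluin 1990). The parity cancellation in Lemma 2 adapts the cube scheme for private information retrieval (Chor *et al.* 1998). The new ingredient is a family of nearly $B_N$ responses, each of which refutes one candidate add-list and is an exact image of all the others.

### Unordered Learning from Raw Experience

For an add-list $G$ and a response $H$, the *product* $G\times H$ has a function $(f,\mathbf o)$ for each function $f$ of $G$ and new object $\mathbf o$ of $H$. It contains a fluent when both of the following hold:

- Replacing each $(f,\mathbf o)$ by $f$ gives a fluent of $G$.
- Replacing each $(f,\mathbf o)$ by $\mathbf o$, and each parameter by its argument, gives a fluent of $H$.

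The product maps to both factors, and any add-list that maps to both factors maps to the product.

**Algorithm 1** ProductLearn

1. For each action $a$, let $\hat G_a$ have one function and all non-static fluents that mention it.
2. In each episode, declare "no plan" if the model $(\hat G_a)_a$ does not solve it.
3. Otherwise execute the model's plan. On each response $H$ to an action $a$:
   - if $\hat G_a\to H$, bind the plan's terms accordingly;
   - if not, set $\hat G_a:=\hat G_a\times H$ and abandon the attempt.

**Theorem 1.** *With merged responses and raw experience, ProductLearn makes at most $AB_mB_N=O(AB_N)$ PPMs.*

*Proof.* Initially $G_a\to\hat G_a$. Updates preserve this, because $G_a$ maps to each of its responses. So "no plan" is never wrong, and by Lemma 1 every PPM comes with an update.

Up to renaming, a response is determined by which arguments coincide and which functions coincide. Each action thus has at most $B_mB_N$ response types. After an update with $H$, every later $\hat G_a$ maps to $H$, so no type causes two updates. □

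**The hard service.** There is one action $a(X_0,X_1)$, with precondition $\mathit{Ok}(X_0,X_1)$ and no function-free effects. The predicates *Ok* and *Step* are static. The other four are *Box*, *Token*, *Next* and *Cell*.

Fix integers $p,q\ge2$. Call the elements of $\mathbb Z_p^2$ *boxes* and those of $\mathbb Z_q^2$ *tokens*. Put $\Gamma=\mathbb Z_p^2\times\mathbb Z_q^2$ and $(q_1,q_2,q_3,q_4)=(p,p,q,q)$. A *table* is a map $\theta:\Gamma\to\{0,1\}$. Let $\Theta$ be the set of tables in which every token $\tau$ has exactly one box $\beta$ with $\theta(\beta,\tau)=1$.

Below, $r\in\{1,2,3,4\}$, $i\in\mathbb Z_{q_r}$ and $I\subseteq\{1,2,3,4\}$. The functions are

$$b_\beta,\quad t_\tau,\quad c^r_i,\quad u^{I,r}_i,\quad z,\ z',\ z''.$$

Write $u^I_g$ for the tuple $(u^{I,1}_{g_1},\dots,u^{I,4}_{g_4})$, and omit $I$ when it is empty. For a table $\theta$, the add-list $G_\theta$ consists of:

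1. $\mathit{Box}(b_\beta,c^1_{\beta_1},c^2_{\beta_2})$ and $\mathit{Token}(t_\tau,c^3_{\tau_1},c^4_{\tau_2})$, for all $\beta$ and $\tau$.
2. $\mathit{Next}(u^r_i,u^r_{i+1})$, for all $r$ and $i$.
3. $\mathit{Box}(z,u^1_0,u^2_0)$ and $\mathit{Token}(z,u^3_0,u^4_0)$.
4. $\mathit{Box}(z',u^1_{\beta_1},u^2_{\beta_2})$ for all $\beta\ne(0,0)$, and $\mathit{Token}(z'',u^3_{\tau_1},u^4_{\tau_2})$ for all $\tau\ne(0,0)$.
5. $\mathit{Cell}(u^I_g,X_{(\theta(g)+|I|)\bmod 2})$, for all $I$ and all $g\in\Gamma$.

There are $p^2+q^2+34(p+q)+3$ functions. Take $p=\lfloor\sqrt{N/\ln N}\rfloor$ and the largest $q$ for which this count is at most $N$. Then $q^2=N-N/\ln N+O(\sqrt N)$ and $\ln p^2=\ln N-\ln\ln N+o(1)$. Comparing with (1),

$$|\Theta|=(p^2)^{q^2}=B_Ne^{-o(N)}.\tag{2}$$

For $\sigma\in\Theta$ we define a goal and a response for the call $a(\mathbf 0,\mathbf 1)$. The goal $K_\sigma$ is the conjunction of items 2 and 3 with $\mathit{Cell}(u_g,\sigma(g))$ for all $g\in\Gamma$. Here $z$ and the $u^r_i$ are read as existential variables, and $\sigma(g)$ as the object $\mathbf 0$ or $\mathbf 1$. Clearly $K_\sigma$ holds in $G_\sigma$.

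The multiset $H_\sigma$ has new objects $\mathbf c^r_i,\mathbf o_\beta,\mathbf o',\mathbf o''$ and $*$. It contains:

- $\mathit{Next}(\mathbf c^r_i,\mathbf c^r_{i-1})$, for all $r$ and $i$.
- $\mathit{Box}(\mathbf o_\beta,\mathbf c^1_{\beta_1},\mathbf c^2_{\beta_2})$ and $\mathit{Box}(\mathbf o',\mathbf c^1_{\beta_1},\mathbf c^2_{\beta_2})$, for all $\beta$.
- $\mathit{Token}(\mathbf o_\beta,\mathbf c^3_{\tau_1},\mathbf c^4_{\tau_2})$ and $\mathit{Token}(\mathbf o'',\mathbf c^3_{\tau_1},\mathbf c^4_{\tau_2})$, for all $\tau$, where $\beta$ is the box of $\tau$ under $\sigma$.
- *Cell* fluents for each 4-tuple $w$ whose $r$th entry is $*$ or some $\mathbf c^r_i$. Let $j$ count the entries of the form $\mathbf c^r_i$ with $i\ne0$. If $j\ge1$, there are $2^{j-1}$ copies each of $\mathit{Cell}(w,\mathbf 0)$ and $\mathit{Cell}(w,\mathbf 1)$. If $j=0$, there is one fluent, whose last argument is the parity of the number of stars in $w$.

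**Lemma 2.** *Let $\sigma\in\Theta$.*

*(a) $H_\sigma$ is a shuffled response of $G_\theta$ for every $\theta\in\Theta\setminus\{\sigma\}$, and for the all-zero table $\theta$.*

*(b) $K_\sigma$ is false in $H_\sigma$.*

*Proof.* (a) In both cases there is an $h=(\beta,\tau)\in\Gamma$ with $\sigma(h)=1$ and $\theta(h)=0$. Assign values as follows.

- Send $c^r_i$ to $\mathbf c^r_i$.
- Send $u^{I,r}_i$ to $*$ if $r\in I$ and $i=h_r$, and to $\mathbf c^r_{h_r-i}$ otherwise.
- Send $z$ to $\mathbf o_\beta$, both $b_\beta$ and $z'$ to $\mathbf o'$, and both $t_\tau$ and $z''$ to $\mathbf o''$.
- Send every other $b_{\beta'}$ to $\mathbf o_{\beta'}$, and every other token function to the object of its box under $\sigma$.

Item 2 gives exactly the *Next* fluents. Item 3 supplies the two fluents that $b_\beta$ and $t_\tau$ would have given to $\mathbf o_\beta$. Item 4 gives $\mathbf o'$ every box address except $\beta$, which $b_\beta$ supplies. Likewise $\mathbf o''$ receives every token address once. So the *Box* and *Token* fluents are as listed.

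Now fix $w$ and consider the pairs $(I,g)$ for which $u^I_g$ is sent to $w$. The element $g$ is determined: $g_r=h_r$ if $w_r=*$, and $g_r=h_r-i$ if $w_r=\mathbf c^r_i$. The set $I$ must contain each $r$ with $w_r=*$ and omit each $r$ with $w_r=\mathbf c^r_0$. It is free on the other $j$ coordinates.

If $j\ge1$, half of these $2^j$ sets have each parity. Both bits then occur $2^{j-1}$ times, whatever $\theta(g)$ is. If $j=0$, then $g=h$ and $I$ is the set of starred positions. Since $\theta(h)=0$, the bit is $|I|\bmod2$.

(b) Suppose $K_\sigma$ holds. The variable $u^r_i$ occurs in a *Next* conjunct and in position $r$ of a *Cell* conjunct, so its value is one of the $\mathbf c^r_{i'}$. The *Next* conjuncts then force the values $\mathbf c^r_{h_r-i}$, for some $h=(\beta,\tau)\in\Gamma$. The two conjuncts on $z$ force $z=\mathbf o_\beta$ and $\sigma(h)=1$. The conjunct for $g=h$ becomes $\mathit{Cell}(\mathbf c^1_0,\dots,\mathbf c^4_0,\mathbf 1)$, which is not in $H_\sigma$. □

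**Theorem 2.** *With shuffled responses and raw experience, every agent, even a randomized one, can be forced to make $B_Ne^{-o(N)}$ expected PPMs. This holds with $A=1$, $m=2$, $P=6$ and $n=5$.*

*Proof.* For each $\sigma\in\Theta$ in turn, present a block of $|\Theta|$ episodes with initial state $\{\mathit{Ok}(\mathbf 0,\mathbf 1)\}$ and goal $K_\sigma$.

First let the true table be all zero, and answer calls in block $\sigma$ with $H_\sigma$. By Lemma 2 this is legal and every attempt fails. If each block contains an attempt with probability at least $1/2$, the expected number of PPMs is at least $|\Theta|/2$.

Otherwise some block $\sigma$ contains no attempt with probability above $1/2$. Make $\sigma$ the true table. By Lemma 2(a), the earlier blocks can be answered exactly as before, so this probability is unchanged. Now $K_\sigma$ is reachable, and making no attempt in its block costs $|\Theta|$ PPMs. In both cases (2) gives the bound. □

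### Unordered Learning with a Teacher

The preceding proof relies on a wrong "no plan" going unnoticed, which a teacher prevents. We now show that the bound survives for agents that plan with stored models.

**Definition 2.** *A* $k$-model agent *is a deterministic agent that fixes $k$ models and a Boolean function of $k$ bits before each episode. It applies the function to the bits recording which models solve the episode, and attempts the goal exactly when the result is 1.*

The models may be arbitrarily large and need not agree with past observations. The definition covers keeping one optimistic or pessimistic model, trying several models in turn, and taking a vote.

**Theorem 3.** *With shuffled responses and a teacher, every $k$-model agent can be forced to make $B_Ne^{-o(N)}/k-1$ PPMs. This holds with $A=1$, $m=2$, $P=6$, $n=5$, one fixed goal, and initial states of $O(kN^2)$ fluents.*

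*Proof.* We construct two episodes on which all $k$ models give the same verdicts, although the correct answers differ.

List $\Gamma$ as $g_1,\dots,g_\ell$, token by token. A *station* for a set $S\subseteq\Theta$ has its own two objects $\mathbf 0,\mathbf 1$, the fluent $\mathit{Ok}(\mathbf 0,\mathbf 1)$, and a directed graph with layers $0,\dots,\ell$. Each edge joins consecutive layers and is a fluent $\mathit{Step}(e,y,e')$ with $y\in\{\mathbf 0,\mathbf 1\}$. The paths of length $\ell$ spell exactly the tables in $S$.

A singleton $S$ needs one path. For $S=\Theta$, two nodes per layer suffice, recording whether the current token's 1 has been read. Either station has $O(N^2)$ fluents.

The fixed goal $K$ is obtained from $K_\sigma$ by replacing each $\sigma(g)$ with an existential variable $y_g$ and adding the conjuncts $\mathit{Step}(e_{j-1},y_{g_j},e_j)$ for $1\le j\le\ell$. The $e_j$ are also existential.

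Take an initial state made of disjoint stations for sets $S_1,S_2,\dots$. Each station allows exactly one call. Suppose station $i$ has received a possibly empty set $F_i$ of non-static fluents over its two bit objects and its own new objects. Then

$$K\text{ holds}\iff K_\sigma\text{ holds in }F_i\text{ for some }i\text{ and some }\sigma\in S_i.\tag{3}$$

Indeed, the *Step* conjuncts say exactly that the $y_g$ spell a table of some $S_i$ in the bits of station $i$. The remaining conjuncts are connected to these bits through shared variables, so they must be matched within $F_i$.

For an add-list $G$, let $Y(G)=\{\sigma\in\Theta:K_\sigma\text{ holds in }G\}$. By (3), $G$ solves the episode exactly when $Y(G)$ meets $\bigcup_iS_i$.

Let the agent's add-lists be $\hat G_1,\dots,\hat G_k$. Choose $\sigma_i\in Y(\hat G_i)$, or any $\sigma_i\in\Theta$ if that set is empty. The *wide* episode has one station, for $\Theta$. The *narrow* episode has $k$ stations, for $\{\sigma_1\},\dots,\{\sigma_k\}$. In both episodes, model $i$ succeeds exactly when $Y(\hat G_i)\ne\emptyset$. The agent would therefore make the same decision in both.

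The adversary keeps a set $C$ of tables consistent with the history, initially $\Theta$. While $|C|>k$, it proceeds as follows.

*Case I: the decision is "no plan".* Present the wide episode. Its goal is reachable for every $\theta\in C$, so this is a PPM. The teacher makes the one available call, and all outputs coincide. This response does not depend on $\theta$, because item 5 contributes each bit $8|\Gamma|$ times. The set $C$ is unchanged.

*Case II: the decision is to attempt.* Present the narrow episode, remove $\sigma_1,\dots,\sigma_k$ from $C$, and answer a call at station $i$ with $H_{\sigma_i}$. By Lemma 2(a), every remaining $G_\theta$ can give these responses. By Lemma 2(b) and (3), the attempt fails. Moreover $G_\theta\to H_{\sigma_i}$, so $K_{\sigma_i}$ is also false in $G_\theta$. By (3), the teacher answers "no plan" from every state of the episode, for every remaining $\theta$.

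Each round causes a PPM and removes at most $k$ tables. The adversary can thus play at least $|\Theta|/k-1$ rounds and then take any surviving table as the truth. Equation (2) completes the proof. □

ProductLearn is a 1-model agent that never consults the teacher. So for $k=e^{o(N)}$, a teacher improves the optimal bound of $k$-model agents by at most a factor $e^{o(N)}$. In contrast, the standard halving algorithm (Littlestone 1988) shows that Theorem 3 cannot extend to all agents.

**Proposition 1.** *With merged responses and a teacher, some agent makes at most $AP(N+m)^n$ PPMs.*

*Proof.* Start with all models on $N$ functions per action. There are at most $2^{AP(N+m)^n}$. If at least half of the remaining models solve the episode, attempt it by making every legal call. Otherwise declare "no plan" and consult the teacher.

A failed attempt proves the goal unreachable, and a trace proves it reachable. Each PPM therefore refutes at least half of the remaining models. □

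This agent is not computationally efficient. The difficulty persists even when planning is trivial.

**Theorem 4.** *Consider one service with no parameters or preconditions, unary predicates, one-variable goals, shuffled responses and a teacher. If some agent uses polynomial time per episode and makes $\mathrm{poly}(P,N)$ expected PPMs, then DNF formulas can be learned in polynomial time with polynomially many expected mistakes.*

*Proof.* Let $\varphi$ have $v$ variables and at most $s$ terms. Use a predicate $W$ and a predicate $U_\lambda$ for each literal $\lambda$. Term $j$ becomes a function $f_j$ that carries $W$ and each $U_\lambda$ for which $\neg\lambda$ is not in the term. Add filler functions, with one fluent each, until every predicate occurs exactly $sv$ times. Then $N\le(2v+1)sv$.

For an assignment $x$ with true literals $\lambda_1,\dots,\lambda_v$, present the empty initial state and the goal $\exists z\,W(z)\wedge\bigwedge_iU_{\lambda_i}(z)$. The goal is reachable exactly when $\varphi(x)=1$. Predict 1 if the agent attempts it. Once $\varphi(x)$ is revealed, we simulate the rest of the episode without knowing $\varphi$.

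If $\varphi(x)=1$, the response, in the agent's attempt or the teacher's trace, has one object carrying $sv$ copies of every predicate.

If $\varphi(x)=0$, the teacher says "no plan". For each $i\le v$ and $j\le s$, the response has an object $\mathbf o_{ij}$ carrying every predicate except $U_{\lambda_i}$, and another object carrying only $U_{\lambda_i}$. The goal is false in this response. To see that the response is legal, note that each $f_j$ lacks some $U_{\lambda_i}$ and can be sent to $\mathbf o_{ij}$. Every predicate occurs $sv$ times, so the fillers supply exactly the remaining fluents.

Every wrong prediction is thus a PPM of the agent. □

Such a learner would give an efficient PAC learner for DNF by online-to-batch conversion (Littlestone 1989). None exists if local pseudorandom generators of every polynomial stretch exist, in the sense assumed by Daniely and Vardi (2021).

## Learning with Descriptions of Bounded Size

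The wide episode above lets a model choose how its outputs attach to the service's inputs. We now consider a single *input-free* service, with no parameters, preconditions or function-free effects. Here larger descriptions reduce the number of mistakes, and we determine the rate.

### Bounded-Size Learning Problem

A *size-$s$ agent* is a deterministic agent that fixes one add-list with at most $s$ functions before each episode. It attempts the goal exactly when that add-list solves the episode. In this section responses are merged, a teacher is available, and episodes come from a known set of size at most $2^L$, for an integer $L$.

### Prior Work on Hypothesis Size

Properly learning polynomial-size DNF on $v$ variables from equivalence queries has complexity $2^{\tilde\Theta(\sqrt v)}$ (Hellerstein & Raghavan 2005; Hellerstein *et al.* 2012). Our lower bound uses the fingerprint method of that literature. In addition, each negative answer must come with an exact image of the target that reveals almost nothing. We build these images from polynomial designs (Nisan & Wigderson 1994). Our upper bound combines sampled hypotheses, as in Bshouty *et al.* (1996), with a count of the possible responses.

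### Trading Size for Mistakes

**Theorem 5.** *For an input-free service with a teacher and any integer $\kappa\ge1$, some agent of size $(L+2)(2N)^\kappa$ makes at most $2PN^n\bigl(4(L+2)B_N\bigr)^{1/\kappa}$ PPMs.*

*Proof.* Products of add-lists are defined coordinatewise, as before. New fluents mention no initial objects, so each connected component of a goal must hold wholly in the initial state or wholly in the add-list. Hence a product solves any episode that all its factors solve.

Put $R=(L+2)2^\kappa$ and $\varepsilon=(4RB_N)^{-1/\kappa}\le1/2$. Let $V$ be the set of unrefuted add-lists on $N$ functions. Initially $|V|\le2^{PN^n}$.

Call an episode *likely* if at least half of $V$ solves it. Call a response *common* if at least a $1-\varepsilon$ fraction of $V$ can produce it. Each add-list has at most $B_N$ responses up to renaming, so at most $2B_N$ responses are common.

Let $\hat G$ be the disjoint union of $R$ independent products, each of $\kappa$ independent uniform members of $V$. It has at most $RN^\kappa$ functions. The probability that it fails to solve some likely episode is at most

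$$2^L(1-2^{-\kappa})^R\le2^Le^{-(L+2)}<1/2.$$

A product maps to a response whenever one of its factors does. So the probability that $\hat G$ fails to map to some common response is at most $2B_NR\varepsilon^\kappa=1/2$. Some $\hat G$ avoids both failures. The agent uses it, and consults the teacher after each "no plan".

After a wrong "no plan", the teacher shows that an episode which was not likely has a reachable goal. This refutes more than half of $V$. After a failed attempt, Lemma 1 shows that the response was not common. This refutes more than an $\varepsilon$ fraction of $V$. The number of PPMs is therefore at most $PN^n/\varepsilon$, which is the stated bound. □

The matching lower bound needs two combinatorial facts.

**Lemma 3.** *For integers $t,d\ge1$, there is a finite set $D$ with a family $\mathcal F$ of at most $t8^d$ subsets, each of density at most $e^{-d/(4t)}$, such that any $t$ points of $D$ lie in a common member of $\mathcal F$.*

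*Proof.* If $t\ge d$, let $D$ consist of $g=\lceil t/d\rceil$ groups of $2d$ points. Let $\mathcal F$ contain the complement in $D$ of each $d$-subset of a group. Any $t$ points meet some group in at most $d$ points, so they lie in a member of $\mathcal F$. There are at most $g4^d\le t8^d$ members. Since $g\le2t/d$, their density $1-1/(2g)$ is at most $e^{-d/(4t)}$.

If $t<d$, put $j=\lfloor d/t\rfloor\ge d/(2t)$ and take all $t$-subsets of a set of size $t2^j$. There are at most $(e2^j)^t\le8^d$ of them, each of density $2^{-j}\le e^{-d/(4t)}$. □

For a prime $q$, a *curve* is the graph in $\mathbb F_q^2$ of a polynomial of degree at most two. There are $q^3$ curves, and any three points of a curve determine it.

**Lemma 4.** *Let $q\ge11$ be prime and $\mu=\lfloor q^2/6\rfloor$. Among any $9q^2$ curves, one can choose $\mu$ distinct curves and three points on each, with no point chosen twice.*

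*Proof.* Choose greedily. At every stage the set $U$ of unused points has size at least $q^2/2$. For a uniform curve, the number $Z$ of its points in $U$ is a sum of pairwise independent indicators. It has mean $\lambda=|U|/q\ge q/2$ and variance at most $\lambda$. By Chebyshev's inequality,

$$\Pr[Z\le2]\le\frac{\lambda}{(\lambda-2)^2}\le\frac4\lambda\le\frac8q.$$

So at most $8q^2$ curves lack three unused points. Fewer than $q^2$ curves have been chosen, so another choice is available. □

**Theorem 6.** *Fix $\delta>0$, let $N$ be sufficiently large, and let $\kappa$ be an integer with $1\le\kappa\le N^{1-\delta}$. For an input-free service with merged responses and a teacher, every agent of size $N^\kappa$ can be forced to make $N^{\Omega(N/\kappa)}$ PPMs. This holds with unary predicates and $P,L\le N^{3/2}$.*

*Proof.* By Bertrand's postulate, choose a prime $q$ between $\sqrt N/4$ and $\sqrt N/2$. Put $\mu=\lfloor q^2/6\rfloor$, $t=3\kappa$ and $d=\lfloor\log_8(N/(2t))\rfloor$. Take $D$ and $\mathcal F$ from Lemma 3.

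The predicates are $W$ and one $U_\gamma$ for each curve $\gamma$. Each map $\theta$ from curves to $D$ defines an add-list with the following functions.

- Each point of $\mathbb F_q^2$ has a function carrying $U_\gamma$ for every curve $\gamma$ that misses the point.
- There are $\mu$ *anchor* functions carrying only $W$.
- Each $S\in\mathcal F$ has a function $f_S$ carrying $W$ and every $U_\gamma$ with $\theta(\gamma)\in S$.

There are at most $q^2+\mu+N/2\le N$ functions. Episodes have empty initial states and goals $Q_x=\exists z\,W(z)\wedge\bigwedge_{\gamma\in x}U_\gamma(z)$, where $x$ is a set of curves. Thus $P=q^3+1$ and $L=q^3$. The adversary inspects the agent's add-list.

*Case I: every function carrying $W$ carries fewer than $9q^2$ of the $U_\gamma$.* Let $x$ consist of $t$ independent uniform curves. The agent's add-list solves $Q_x$ with probability at most $N^\kappa(9/q)^{3\kappa}<1$. Present an $x$ for which it does not. By Lemma 3, $Q_x$ is reachable for every $\theta$, so "no plan" is a PPM. In the teacher's trace all outputs coincide, giving one object with every predicate. No $\theta$ is eliminated.

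*Case II: some function carries $W$ and at least $9q^2$ of the $U_\gamma$.* Apply Lemma 4 to these curves, and let $x$ be the $\mu$ curves chosen. Present $Q_x$, which the agent attempts.

For each $\gamma\in x$, merge one anchor with the functions of the three points chosen on $\gamma$. The resulting object carries every predicate except $U_\gamma$. Leave the other point functions separate, and call this response $H_x$. The goal $Q_x$ is false in it.

If every $f_S$ lacks some $U_\gamma$ with $\gamma\in x$, then each $f_S$ can join the corresponding object without adding a fluent. For all such $\theta$, the response $H_x$ is legal, the attempt fails, and the teacher says "no plan". Discard the other maps $\theta$. Their fraction among all maps is at most

$$\varepsilon=\tfrac N2\,e^{-d\mu/(4t)}.$$

Every round is a PPM, and some $\theta$ survives any number of rounds below $1/\varepsilon$. Finally, $d=\Omega(\log N)$, $\mu=\Omega(N)$ and $N/\kappa\ge N^\delta$, so $1/\varepsilon=N^{\Omega(N/\kappa)}$. □

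**Corollary 1.** *Fix $\delta>0$ and an integer $c\ge2$. Consider an input-free service with merged responses, a teacher, and $P,L\le N^c$. For integers $2c+4\le\kappa\le N^{1-\delta}$, the optimal worst-case number of PPMs for agents of size $N^\kappa$ is $N^{\Theta(N/\kappa)}$.*

*Proof.* The lower bound is Theorem 6. For the upper bound, apply Theorem 5 with $\kappa'=\lfloor(\kappa-c-1)/2\rfloor\ge\kappa/4$. The size is at most $N^{c+1+2\kappa'}\le N^\kappa$, and $B_N\le N^N$. □

In this setting every polynomial size limit leaves $N^{\Omega(N)}$ mistakes. Size and mistakes balance at $N^{\Theta(\sqrt N)}$.

## Conclusions

For a delete-free service with known preconditions and adversarial coincidences, losing the order of the output fluents raises the mistake bound from linear to $B_N$, up to a factor $e^{o(N)}$. This holds for all agents under raw experience, and with a teacher for deterministic agents that plan with $e^{o(N)}$ stored models. Halving escapes the bound, but any polynomial-time agent with a polynomial mistake bound would learn DNF. We leave open whether Theorem 6 holds for shuffled responses, and how the upper bounds change when services can delete fluents.
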